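# Existence of bounded deconvolution contrasts for scalar diffusions observed with supersmooth noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares contrasts for a diffusion sampled with measurement errors replace the transition density by its deconvolution from the noise. We determine when this deconvolution exists as a bounded function. The setting is a stationary diffusion on the real line, with smooth coefficients and a positive volatility of at most linear growth. For Gaussian errors, only Ornstein–Uhlenbeck processes qualify. This follows from a complete classification of the diffusions whose transition density, at one time, is entire with growth $\exp(C|\operatorname{Im}z|^\rho)$. Their speed and scale densities are polynomials times exponentials of polynomials, subject to an explicit degree condition. The only critical Fourier exponents above one are $2,4/3,6/5,\dots$, and the growth exponent allowed for the volatility cannot be increased. The same method shows that, outside the Ornstein–Uhlenbeck case, the law of two consecutive observations determines the diffusion and the noise law up to translation. This holds among models with Gaussian errors, and among models with arbitrary i.i.d. errors whose stationary law integrates $\exp(|x|^{1+\delta})$ for some $\delta>0$.

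**Keywords:** Deconvolution; Contrast estimation; Diffusion processes; Identifiability; Entire functions; Weyl–Titchmarsh theory.

## 1 Introduction

Diffusion models are often fitted to data recorded at a fixed frequency and with measurement errors. The hidden state is then a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t ,\tag{1}$$

and the observations are $Y_{i\Delta}=X_{i\Delta}+\varepsilon_i$. Here $\Delta>0$ is fixed, and the errors are i.i.d. and independent of $X$. We write $\Pi_t(x,y)$ for the transition density.

The likelihood of such data is rarely tractable. El Kolei and Navarro [5], building on Lacour [12], replace it by a least squares contrast. Its main ingredient is a function $K$ such that

$$\mathbb E\,K(x+\varepsilon_0,y+\varepsilon_1)=\Pi_\Delta(x,y)\qquad\text{for all }x,y.\tag{2}$$

They define $K$ by Fourier division, under the assumption that $\Pi_\Delta$ is sufficiently smooth relative to the noise. For the Ornstein–Uhlenbeck (OU) process with Gaussian errors, they obtain an explicit bounded $K$ [5, Section 6.7]. It is natural to ask which other diffusions admit one.

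It is classical that a function of a normal mean must be entire to have an unbiased estimator; see Stefanski [17]. Dedecker, Samson and Taupin [3] give sufficient Fourier conditions for related contrasts in autoregressions. Neither result decides the question, because $\Pi_\Delta$ is an implicit function of $b$ and $\sigma$. On the analytic side, semigroups generated by polynomial operators such as $-\partial^2+x^{2k}$ are known to smooth into spaces of entire functions; see Alphonse [1]. What is needed here is a converse. The closest rigidity results we know concern Schrödinger operators with trivial monodromy [4, 15]. In Oblomkov's classification [15], the potential is assumed rational and all solutions are assumed meromorphic. We start instead from smooth coefficients and one transition density at one time.

In this paper we prove such a converse, for positive recurrent diffusions on $\mathbb R$ with smooth coefficients, $\sigma>0$, and $\int^{\pm\infty}dx/\sigma$ divergent. The last condition holds whenever $\sigma$ grows at most linearly. For Gaussian errors, (2) has a bounded solution only if $X$ is OU. For integrable errors whose characteristic function decays like $\exp(-c|u|^\beta)$ with $\beta>1$, other diffusions first appear at $\beta=4/3$. All of them have a drift of at least cubic growth, so none satisfies the linear growth assumption of [5].

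The method also tells us whether the noise law must be known, as it is in [5]. For general hidden Markov chains satisfying a dependence condition, Gassiat, Le Corff and Lehéricy [6, 7] prove identifiability from two consecutive observations when the Laplace transform of the signal has order less than $2$, that is, for tails lighter than Gaussian. In dimension one they reach orders less than $3$ by using the law of the whole process. Operator methods such as [10] also use more than two observations. For the diffusions above, we show that two observations suffice at every finite order, with the OU process as the only exception. With Gaussian errors no tail condition is needed.

Section 2 states the classification. Section 3 applies it to the contrast, and Section 4 treats unknown noise. Section 5 gives examples and shows that the growth condition is sharp. All proofs are in Section 6.

## 2 Diffusions with a supersmooth transition density

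### 2.1 Notations and assumptions

The letters $c,C$ denote positive constants that may change from line to line. The Fourier transform is $g^*(u)=\int e^{-iux}g(x)\,dx$. For $\beta>1$ we put $\beta'=\beta/(\beta-1)$.

**A 1. Regularity and stationarity.**

*(i) The functions $b$ and $\sigma$ are $C^\infty$ on $\mathbb R$, and $\sigma>0$.*

*(ii) The scale density $\varsigma(x)\propto\exp(-2\int_0^xb/\sigma^2)$ is integrable at neither infinity, and the speed density $1/(\varsigma\sigma^2)$ is integrable. The variable $X_0$ has the invariant density $f\propto1/(\varsigma\sigma^2)$.*

*(iii) $\int_{-\infty}^0dx/\sigma(x)=\int_0^\infty dx/\sigma(x)=\infty$.*

Condition (iii) says that the Lamperti transform maps $\mathbb R$ onto $\mathbb R$. No growth condition is placed on $b$. We normalize $\varsigma$ so that

$$w:=f\varsigma=\frac2{\sigma^2},\qquad Lu:=\frac{\sigma^2}2u''+bu'=\frac1f\Big(\frac{u'}\varsigma\Big)'.$$

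For $\rho>0$, let $\mathcal E_\rho$ be the class of functions on $\mathbb R$ or $\mathbb R^2$ that have an entire extension satisfying

$$|h(z)|\le C\exp(C|\operatorname{Im}z|^\rho).$$

For $\rho>1$, this is the form that Fourier decay of order $\exp(-c|u|^{\rho'})$ takes for functions that are bounded but need not be integrable.

### 2.2 The classification

We call $X$ *admissible of degree $N$* if

$$f=p_1e^{-Q},\qquad \varsigma=p_2e^{Q},\tag{3}$$

where $p_1,p_2,Q$ are real polynomials, $p_1,p_2>0$ on $\mathbb R$, and the degrees $N=\deg Q$ and $D=\deg(p_1p_2)$ satisfy

$$(N,D)=(2,0)\qquad\text{or}\qquad N\ge D+4.\tag{4}$$

Both degrees are even, and $Q$ has a positive leading coefficient. The coefficients of (1) are

$$\sigma^2=\frac2{p_1p_2},\qquad b=-\frac{Q'+p_2'/p_2}{p_1p_2}.\tag{5}$$

Degree $2$ corresponds exactly to the OU processes. Degree $4$ corresponds to a constant volatility and a cubic drift.

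**Theorem 2.1.** *Assume A 1, and fix $\Delta>0$ and $\rho>0$. Then $\Pi_\Delta\in\mathcal E_\rho$ if and only if $X$ is admissible of some degree $N\le\rho$.*

In particular, the property does not depend on $\Delta$. The proof is given in Subsection 6.3.

## 3 Existence of the contrast

### 3.1 Notations and assumptions

A *bounded kernel* for a function $h$ on $\mathbb R^2$ is a bounded measurable $K$ with $\mathbb E K(x+\varepsilon_0,y+\varepsilon_1)=h(x,y)$ everywhere. The definition on $\mathbb R$ is analogous. Any kernel given by an absolutely convergent Fourier inversion formula is bounded.

In a parametric model, let $K^1_\theta$ and $K^2_\theta$ be bounded kernels for $x\mapsto\int\Pi_{\theta,\Delta}(x,y)^2dy$ and for $\Pi_{\theta,\Delta}$. The contrast of [5, 12] is

$$\frac1n\sum_{i=1}^n\big\{K_\theta^1(Y_{i\Delta})-2K_\theta^2(Y_{i\Delta},Y_{(i+1)\Delta})\big\}.$$

Up to an additive constant, its mean is $\iint(\Pi_{\theta,\Delta}-\Pi_{\theta_0,\Delta})^2f_{\theta_0}(x)\,dx\,dy$. As in the explicit computations of [5], we do not restrict the density to a compact set. The restricted density is not analytic, so by Lemma 6.3 it has no bounded kernel for the errors considered here.

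**A 2. Supersmooth errors of index $\beta>1$.**

*(i) The errors have a density $f_\varepsilon$, $\mathbb E|\varepsilon_0|<\infty$, and $|f^*_\varepsilon(u)|\le Ce^{-c|u|^\beta}$.*

*(ii) $|f^*_\varepsilon(u)|\ge ce^{-C|u|^\beta}$.*

Gaussian laws satisfy A 2 with $\beta=2$. Symmetric stable laws of index $\beta\in(1,2)$ also satisfy it.

### 3.2 Diffusions for which the contrast exists

**Theorem 3.1.** *Assume A 1 and A 2(i).*

1. *If $\Pi_\Delta$ has a bounded kernel, then $X$ is admissible of degree $N\le\beta'$.*
2. *Assume also A 2(ii), and let $X$ be admissible of degree $N$. If $N<\beta'$, both $\Pi_\Delta$ and $\int\Pi_\Delta(\cdot,y)^2dy$ have bounded kernels. If $N=\beta'$, the same holds for the errors $s\varepsilon_i$, for all sufficiently small $s>0$.*

The critical indices are therefore $\beta=N/(N-1)$ with $N$ even. For an OU process $dX_t=-\alpha(X_t-m)\,dt+\sigma\,dW_t$, put $a=e^{-\alpha\Delta}$ and $\gamma^2=\sigma^2(1-a^2)/(2\alpha)$.

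**Corollary 3.1.** *Assume A 1.*

1. *Assume A 2(i), and either $\beta>4/3$ or $|b(x)|\le C(1+|x|)$. If $\Pi_\Delta$ has a bounded kernel, then $X$ is OU.*
2. *For $\mathcal N(0,\sigma_\varepsilon^2)$ errors with $\sigma_\varepsilon>0$, $\Pi_\Delta$ has a bounded kernel if and only if $X$ is OU and $\gamma^2>(1+a^2)\sigma_\varepsilon^2$.*

Both results are proved in Subsection 6.4.

**Remark 3.1.** The obstruction also constrains approximations, such as Hermite expansions or frequency truncations. Suppose that $h_j\to\Pi_\Delta$ pointwise and that $h_j$ has a bounded kernel $K_j$. If $\Pi_\Delta$ has none, then $\|K_j\|_\infty\to\infty$. Otherwise a weak-$*$ limit of a subsequence would satisfy (2).

## 4 Identification when the noise law is unknown

The mean of a contrast built on consecutive pairs depends only on the law of $(Y_0,Y_\Delta)$. At fixed $\Delta$, the noise cannot simply be read from the increments: with finite second moments,

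$$\tfrac12\mathbb E(Y_\Delta-Y_0)^2=\sigma_\varepsilon^2+\tfrac12\mathbb E(X_\Delta-X_0)^2.$$

The next result shows that the pair law nevertheless identifies it.

**Theorem 4.1.** *Let $X$ and $\tilde X$ satisfy A 1. Suppose that, with respective i.i.d. errors $(\varepsilon_i)$ and $(\tilde\varepsilon_i)$, they give the same law to $(Y_0,Y_\Delta)$. Assume one of the following:*

*(a) both error laws are Gaussian, possibly degenerate;*

*(b) the error laws are arbitrary, and $\mathbb Ee^{|X_0|^{1+\delta}}+\mathbb Ee^{|\tilde X_0|^{1+\delta}}<\infty$ for some $\delta>0$.*

*Then either both diffusions are OU, or there is $m\in\mathbb R$ such that the process $\tilde X$ has the law of $X+m$ and $\tilde\varepsilon_0$ has the law of $\varepsilon_0-m$.*

The proof is given in Subsection 6.5.

The exception cannot be removed. For a centered OU process with centered Gaussian errors, the pair law depends only on $\operatorname{Var}X_0+\sigma_\varepsilon^2$ and $a\operatorname{Var}X_0$. Thus, under A 1 and Gaussian errors, the only diffusions for which a bounded kernel can exist are those for which pairs fail to identify the noise variance.

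## 5 Examples

Consider the double-well model $dX_t=(X_t-X_t^3)\,dt+dW_t$ with symmetric stable errors. It has degree $4$. Its contrast therefore has bounded kernels for indices in $(1,4/3)$, and at index $4/3$ when the noise is small. It has none for larger indices, including the Gaussian case.

A nonconstant volatility first occurs in degree $6$. One example is $\sigma^2=2/(1+x^2)$ with $b=-6x^5/(1+x^2)$.

The OU case is unstable. With $\sigma=1$ and $b(x)=-x+\eta\sin x$, no $\eta\ne0$ gives a bounded kernel under A 2(i).

Finally, the exponent in the growth condition $\sigma^2\le C(1+x^2)$ of [5] is the largest for which our conclusions hold.

**Proposition 5.1.** *For every $\eta\in(0,1]$ there is a diffusion satisfying A 1(i)–(ii), with $\sigma^2(x)\asymp(1+|x|)^{2+\eta}$, such that $\Pi_\Delta\in\mathcal E_2$ for every $\Delta>0$. In particular, $\Pi_\Delta$ has a bounded kernel for Gaussian errors of sufficiently small variance.*

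The construction is given in Subsection 6.6.

## Conclusion

Under A 1 and A 2(i), asking for a bounded deconvolution of the transition density confines the model to an explicit algebraic family. For Gaussian errors this family reduces to the OU processes. The same rigidity lets pairs of observations identify an unknown noise in the two settings of Theorem 4.1.

These results do not exclude other estimators. We have not classified unbounded kernels, weighted contrasts as in [3], or kernels for errors with slower Fourier decay. The multivariate problem is also left open.

## 6 Proofs

### 6.1 Spectral preliminaries

Under A 1, $\Pi_t$ is smooth and $f(x)\Pi_t(x,y)=f(y)\Pi_t(y,x)$. The transition operators on $L^2(f)$ are $P_t=e^{-tH}$, where $H\ge0$ is a self-adjoint extension of $-L|_{C_c^\infty}$. In particular, $P_t$ is injective.

Both endpoints are in the limit point case. Indeed, $S(x)=\int_0^x\varsigma$ solves $LS=0$, and

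$$\infty=\Big(\int_1^\infty\sqrt w\Big)^2\le\int_1^\infty S^2f\cdot\int_1^\infty\frac{S'}{S^2},$$

where the last factor is finite. The same argument applies at $-\infty$. Hence $H$ is the closure of $-L|_{C_c^\infty}$. Let $H_\pm\ge0$ be the corresponding operators on the two half-lines, with a Dirichlet condition at $0$.

Let $\mathbf v=(v_1,v_2)^\top$ consist of the solutions of

$$(\phi'/\varsigma)'+\lambda f\phi=0\tag{6}$$

for which $(\phi,\phi'/\varsigma)(0)$ equals $(1,0)$ and $(0,1)$ respectively. We use the following classical facts [2, Chapter 9], [18, Chapter 9].

**(F1)** For nonreal $\lambda$ there are unique numbers $m_\pm(\lambda)$ such that $v_1+m_\pm v_2$ is in $L^2(f)$ near $\pm\infty$. If $m_\pm$ extends meromorphically to $\mathbb C$, the spectrum of $H_\pm$ consists of its poles, and each is a simple eigenvalue.

**(F2)** The matrix

$$M=\frac1{m_--m_+}\begin{pmatrix}1&(m_-+m_+)/2\\(m_-+m_+)/2&m_-m_+\end{pmatrix}$$

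is a Herglotz function. Its representing measure is $R\,d\mu$, where $\mu$ is a locally finite measure on $[0,\infty)$ and $R(\lambda)$ is real, symmetric, nonnegative and of trace one. In particular, $|M(\lambda)|\le C(1+|\lambda|^2)/|\operatorname{Im}\lambda|$. Also, $M(\lambda)-\int_{[0,\Lambda]}(\tau-\lambda)^{-1}R(\tau)\,d\mu(\tau)$ is holomorphic for $\operatorname{Re}\lambda<\Lambda$.

**(F3)** The map $Ug(\lambda)=\int g\,\mathbf v(\cdot,\lambda)f$ extends to a unitary operator from $L^2(f)$ onto $L^2(R\,d\mu)$. It carries $H$ to multiplication by $\lambda$.

**Lemma 6.1.** *For each of $H,H_+,H_-$, the dimension $n(\Lambda)\le\infty$ of the spectral subspace of $[0,\Lambda]$ satisfies $n(\Lambda)/\sqrt\Lambda\to\infty$.*

*Proof.* By the min-max principle, $n(\Lambda)$ is at least the Dirichlet counting function of any compact subinterval $J$. The latter is asymptotic to $\pi^{-1}\sqrt\Lambda\int_J\sqrt w$. Now let $J$ grow and use A 1(iii). □

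The next lemma is what will exclude complex singularities of the coefficients.

**Lemma 6.2.** *Let $V=(V_1,V_2)^\top$ be entire, with $|V(\lambda)|\le Ce^{C\sqrt{|\lambda|}}$. If $RV=0$ $\mu$-almost everywhere, then $V\equiv0$.*

*Proof.* The hypothesis gives

$$\int_{[0,\Lambda]}\frac{R(\tau)V(\lambda)}{\tau-\lambda}\,d\mu(\tau)=\int_{[0,\Lambda]}R(\tau)\frac{V(\lambda)-V(\tau)}{\tau-\lambda}\,d\mu(\tau).$$

The right side is entire, so $MV$ is entire by (F2). Apply the submean inequality to $|MV|^{1/2}$ on unit discs. Since $|\operatorname{Im}\lambda|^{-1/2}$ is uniformly locally integrable, we get $|MV|\le Ce^{C\sqrt{|\lambda|}}$. The functions

$$G_1=(MV)_1-\frac{V_2}2=\frac{V_1+m_+V_2}{m_--m_+},\qquad G_2=(MV)_2+\frac{V_1}2=m_-G_1$$

are therefore entire and satisfy a bound of the same form.

Suppose that $V\not\equiv0$. If $G_1\not\equiv0$, then $m_-=G_2/G_1$. Otherwise $V_2\not\equiv0$ and $m_+=-V_1/V_2$. In either case, by Jensen's formula, one of $m_\pm$ is meromorphic with $O(\sqrt\Lambda)$ poles in $|\lambda|\le\Lambda$. This contradicts (F1) and Lemma 6.1. □

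### 6.2 A rigidity property

**Proposition 6.1.** *Assume A 1. Suppose that, for some $t>0$ and $\rho>0$, the map $x\mapsto\kappa_x:=\Pi_t(\cdot,x)$ extends to an entire $L^2(f)$-valued function with $\|\kappa_z\|\le Ce^{C|z|^\rho}$.*

1. *Then $f$ is entire, $|f(z)|\le Ce^{C|z|^\rho}$, and $w$ is a polynomial.*
2. *If $\kappa_z/f(z)$ is also entire, then $\varsigma$ is entire.*

*Proof.* **Step 1: the coefficients are meromorphic.** For $g\in L^2(f)$ put $F_g(z)=\int g\,\kappa_z f$. This function is entire of finite order, and it equals $fP_tg$ on $\mathbb R$. Taking $g=1$ proves the assertions on $f$.

For $g\in C_c^\infty$, the functions $u_g=P_tg=F_g/f$ and $Lu_g=u_{Lg}$ are meromorphic of finite order. Since $P_t$ is injective, we can choose two such functions $u_1,u_2$ with linearly independent derivatives. Then

$$\frac1w=\frac{u_2'Lu_1-u_1'Lu_2}{u_2'u_1''-u_1'u_2''},$$

and the denominator is not identically zero. So $w$ and $\varsigma=w/f$ are meromorphic of finite order. Let $\mathcal P\subset\mathbb C\setminus\mathbb R$ be the set of poles of $\varsigma$.

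**Step 2: continuation of the generalized eigenfunctions.** For $g\in C_c^\infty$ we have $\int g(x)\kappa_x\,dx=P_tg$. By (F3), it follows that for real $z$

$$U\kappa_z(\lambda)=e^{-t\lambda}f(z)\,\mathbf v(z,\lambda)\quad\text{in }L^2(R\,d\mu).\tag{7}$$

Equation (6) is the system $\phi'=\varsigma\chi$, $\chi'=-\lambda f\phi$. Hence $\mathbf v(\cdot,\lambda)$ continues to the universal cover of $\mathbb C\setminus\mathcal P$. After restriction to a bounded interval of $\lambda$, both sides of (7) are holomorphic Hilbert space valued functions of $z$. So (7) holds on the whole cover.

The left side of (7) is single-valued. Apply this at a countable dense set of points, for each of the countably many deck transformations. We find that

$$\boldsymbol\phi_\lambda(z):=R(\lambda)\mathbf v(z,\lambda)$$

is single-valued for $\mu$-almost every $\lambda$. Its components solve (6), and they are not both zero because $\operatorname{tr}R=1$. Since $R^2\le R$,

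$$\int e^{-2t\lambda}|f(z)\boldsymbol\phi_\lambda(z)|^2\,d\mu(\lambda)\le\|\kappa_z\|^2.\tag{8}$$

Integrate (8) over $\mathbb C$ against $e^{-|z|^{\rho+1}}$. Isolated singularities of square integrable holomorphic functions are removable. By Fubini's theorem and the submean inequality, $f\boldsymbol\phi_\lambda$ is therefore entire of finite order for almost every $\lambda$.

Under the hypothesis of part 2, divide (8) by $|f(z)|^2$ and integrate over discs. This shows that $\boldsymbol\phi_\lambda$ itself is entire for almost every $\lambda$. From now on we discard the exceptional $\lambda$.

**Step 3: exclusion of poles.** Let $z_0$ be a pole of $\varsigma$ of order $\nu\ge1$, and let $k\ge0$ be the order of vanishing of $f$ at $z_0$. With $\zeta=z-z_0$, write

$$\frac1\varsigma=\sum_{j\ge0}a_j\zeta^{\nu+j},\qquad f=\sum_{j\ge0}f_j\zeta^{k+j},\qquad a_0f_0\ne0 .$$

We derive a contradiction when $\nu>k$, which means that $w$ has a pole at $z_0$. Under the hypothesis of part 2, we derive one for every $\nu$.

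Let $\phi$ be a nonzero component of $\boldsymbol\phi_\lambda$, normalized so that $\phi\sim\zeta^n$ with $n\in\mathbb Z$. The two terms of (6) begin with

$$a_0n(n+\nu-1)\zeta^{n+\nu-2}\qquad\text{and}\qquad\lambda f_0\zeta^{n+k}.$$

If $\nu\ge k+3$, then $\lambda=0$. If $\nu=k+2$, then $\lambda=-a_0n(n+\nu-1)/f_0$. In both cases $\mu$ is carried by a set with $O(\sqrt\Lambda)$ points in $[0,\Lambda]$. By (F3), this contradicts Lemma 6.1.

If $\nu\le k+1$, then $n=0$ or $n=1-\nu$. We claim that $n=0$ for all $\lambda$ outside a finite set $E$. Under the hypothesis of part 2 this is clear, because $n\ge0$. Otherwise $\nu=k+1$, and the only other possibility is $\phi=\sum_{j\ge0}c_j\zeta^{j-k}$ with $c_0=1$ and $k\ge1$. Equation (6) then gives, for $j\ge1$,

$$j\sum_{l\le j}(l-k)a_{j-l}c_l+\lambda\sum_{l<j}f_{j-1-l}c_l=0 .$$

For $j<k$, this makes $c_j$ a polynomial in $\lambda$ of degree exactly $j$. At $j=k$ the coefficient $c_k$ drops out, so $\lambda$ is a root of a fixed polynomial of degree $k$. This is the usual Frobenius obstruction, as in [4, 15], and it proves the claim.

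For $\lambda\notin E$, every component $\phi$ of $\boldsymbol\phi_\lambda$ is thus holomorphic at $z_0$, and $\phi'/\varsigma$ vanishes there. Consequently

$$\phi=\phi(z_0)+\lambda T\phi,\qquad Tu(z)=-\int_{z_0}^z\varsigma(\xi)\int_{z_0}^\xi fu\;d\xi .$$

On a small disc about $z_0$, the bound $|u|\le|\zeta|^j$ implies $|Tu|\le C|\zeta|^{j+1}/(j+1)^2$, because $\nu\le k+1$. Hence $\phi=\phi(z_0)\Phi(\cdot,\lambda)$, where

$$\Phi(\cdot,\lambda)=\sum_{j\ge0}\lambda^jT^j1,\qquad|\Phi|\le\sum_{j\geq0}\frac{(C|\lambda|)^j}{(j!)^2}\le e^{2\sqrt{C|\lambda|}}.$$

The function $\Phi$ solves (6) for every complex $\lambda$. Continue it to $0$ along a fixed path in $\mathbb C\setminus\mathcal P$, and write the result as $A(\lambda)v_1+B(\lambda)v_2$. The functions $A,B$ are entire, and $A(0)=1$. Gronwall's inequality for $(\Phi,(1+|\lambda|)^{-1/2}\Phi'/\varsigma)$ along the path gives $|A|+|B|\le Ce^{C\sqrt{|\lambda|}}$.

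For almost every $\lambda\notin E$, each row of $R(\lambda)$ is a multiple of $(A,B)$. The function

$$V(\lambda)=\prod_{\tau\in E}(\lambda-\tau)\cdot(B(\lambda),-A(\lambda))^\top$$

therefore contradicts Lemma 6.2. This proves part 2, and shows in general that $w$ is entire.

**Step 4: $w$ is a polynomial.** We use Wittich's classical argument [13, Chapter 4]. By Step 2, some $\lambda\ne0$ has a nonzero solution $\phi$ that is meromorphic of finite order. Equation (6) reads

$$\lambda w=\frac{\varsigma'}\varsigma\,\frac{\phi'}\phi-\frac{\phi''}\phi .$$

The lemma on the logarithmic derivative [13, Chapter 2] states that, for a nonzero meromorphic $g$ of finite order, the mean of $\log^+|g^{(j)}/g|$ on $|z|=r$ is $O(\log r)$. So the mean of $\log^+|w|$ is $O(\log r)$. An entire function with this property is a polynomial. □

### 6.3 Proof of Theorem 2.1

#### 6.3.1 Necessity

Let $\Pi_\Delta\in\mathcal E_\rho$. Then $\kappa_z=\Pi_\Delta(\cdot,z)$ satisfies the hypothesis of Proposition 6.1, so $f$ is entire. Reversibility extends to $f(x)\Pi_\Delta(x,z)=f(z)\Pi_\Delta(z,x)$ for real $x$ and complex $z$. Hence $\kappa_z$ vanishes at each zero of $f$ to at least the same order, and part 2 of the proposition applies.

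So $f$ and $\varsigma$ are entire, and their product is a polynomial. In particular, $f$ has finitely many zeros. Hadamard's theorem gives (3) with $N\le\rho$. Positivity and integrability show that $D$ and $N$ are even and that $N\ge2$.

Suppose that (4) fails, so that $D\ge2$ and $N\le D+2$. By (5), $b$ is globally Lipschitz, while $\sigma$ is bounded and tends to zero at infinity. Start $X$ at $x$. Let $\xi_x$ solve $\xi'=b(\xi)$ with $\xi(0)=x$, and put $I_t=\int_0^t\sigma(X_s)\,dW_s$. The inequalities of Gronwall and Doob give

$$\sup_{t\le\Delta}|X_t-\xi_x(t)|\le C\sup_{t\le\Delta}|I_t|,\qquad\mathbb E\sup_{t\le\Delta}I_t^2\le4\int_0^\Delta\mathbb E\sigma^2(X_t)\,dt\le C.$$

As $x\to+\infty$, we have $\inf_{t\le\Delta}\xi_x(t)\to\infty$, and hence $\inf_{t\le\Delta}X_t\to\infty$ in probability. The last integral then tends to zero, so $X_\Delta-\xi_x(\Delta)\to0$ in probability. This is impossible, because $\Pi_\Delta$ is bounded on $\mathbb R^2$. □

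#### 6.3.2 Sufficiency

For an OU process, $\Pi_\Delta\in\mathcal E_2$ by its explicit form. Let $N\ge D+4$, and put

$$\vartheta=\frac N{2N-2-D}<1,\qquad r_\lambda=C_0(1+|\lambda|)^{\vartheta/N},$$

where $C_0\geq1$ is a large constant. Throughout, $r\ge r_\lambda$, so that $|\lambda|\le(r/C_0)^{2N-2-D}$. Constants do not depend on $r$ or $\lambda$.

**Estimate in a disc.** For a solution $\phi$ of (6), put $d=\deg p_2$ and $\psi=r^{d-N+1}\phi'/p_2$. Then

$$\phi'=r^{N-1-d}p_2\psi,\qquad\psi'=Q'\psi-\lambda r^{d-N+1}p_1\phi .$$

All solutions are therefore entire. The coefficients of this system are $O(r^{N-1})$ on $|z|\le2r$, so

$$(|\phi|+|\psi|)(z)\le e^{Cr^N}(|\phi|+|\psi|)(z')\qquad\text{for }|z|,|z'|\le2r.\tag{9}$$

**Estimate in a sector.** We construct subdominant solutions in the standard way (compare [16]). Choose $x_0$ large and $\delta\in(0,1)$ small, so that $\operatorname{Re}Q\ge cx^N$ and $\operatorname{Re}Q'\ge cx^{N-1}$ on

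$$\Sigma=\{x+iy:\ x\ge x_0,\ |y|\le\delta x\}.$$

Require the same of $Q(-z)$, and take $C_0>x_0$. With all integrals taken along horizontal half-lines,

$$|\varsigma(z)|\int_z^\infty|f|\le C_1x^{D-N+1},\qquad z=x+iy\in\Sigma .$$

Define $T_\infty u(z)=-\int_z^\infty\varsigma(\xi)\int_\xi^\infty fu\,d\xi$. By induction, $|T_\infty^j1|\le(C_1x^{D-N+2})^j/j!$. Hence $\theta_+=\sum_j\lambda^jT_\infty^j1$ solves (6), is entire in $\lambda$, and tends to $1$ as $x\to\infty$. Moreover,

$$|\theta_+|\le e^{C_1|\lambda|x^{D-N+2}},\qquad|\theta_+'|\le C_1|\lambda|x^{D-N+1}e^{C_1|\lambda|x^{D-N+2}}.\tag{10}$$

Both bounds are at most $e^{Cr^N}$ when $x\ge r$. We construct $\theta_-$ on $-\Sigma$ in the same way.

We also need the lower bound

$$\theta_+(r)\ge e^{-Cr^N}\qquad\text{for }\lambda\ge0.\tag{11}$$

It is trivial for $\lambda=0$, so let $\lambda>0$. On the real axis, $v=\theta_+'/\theta_+$ satisfies $v'=v(\varsigma'/\varsigma-v)-\lambda w$. Put $\bar v=C_2\lambda x^{D-N+1}$. For $x\ge r$ we have

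$$\varsigma'/\varsigma\ge cx^{N-1},\qquad w\le Cx^D,\qquad \bar v\le C_2C_0^{-(2N-2-D)}x^{N-1}.$$

Choose $C_2>C_1$ large, and then $C_0$ large. At any point $x\ge r$ where $v=\bar v$, we then have $v'>0>\bar v'$.

By (10), $\theta_+>0$ and $v<\bar v$ near $+\infty$. These inequalities persist as $x$ decreases to $r$. Indeed, while they hold we have $\theta_+(x)\ge\exp(-\int_x^\infty\bar v)>0$, and at a rightmost contact point we would have $v'\le\bar v'$. Since $\int_r^\infty\bar v\le Cr^N$, this proves (11).

**Summation.** The functions $\theta_\pm$ are bounded near $\pm\infty$, so they are multiples of the solutions in (F1). Let $\mathcal W(\lambda)$ be their Wronskian at $0$. It is entire and nonzero off the real axis. By (9) and (10), it is bounded by $\exp(C(1+|\lambda|)^\vartheta)$.

The formula in (F2) shows that $\mathcal WM$ is entire. Hence the spectrum of $H$ consists of eigenvalues $\lambda_j$, which are zeros of $\mathcal W$. They are simple by the limit point property, and their counting function is $O(\Lambda^\vartheta)$.

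Let $\phi_j$ be real normalized eigenfunctions. Since $\int\phi_j^2f=1$ and $\int\phi_j'^2/\varsigma=\lambda_j$, some point of $[0,1]$ satisfies $\phi_j^2+\phi_j'^2\le C(1+\lambda_j)$. By (9), $|\phi_j|\le e^{Cr^N}$ on $|z|\le2r$. Also $\phi_j=\phi_j(r)\theta_+/\theta_+(r)$, so (10) and (11) give the same bound on $\Sigma\cap\{x\ge r\}$. The left sector is treated in the same way.

Given $z$, choose $r=\max(r_{\lambda_j},|\operatorname{Im}z|/\delta)$. Then $z$ lies in one of these three regions, and

$$|\phi_j(z)|\le\exp\big(C(1+\lambda_j)^\vartheta+C|\operatorname{Im}z|^N\big).$$

We also have $f\in\mathcal E_N$, because $f$ is bounded on $\pm\Sigma$ and $|z|\le C(1+|\operatorname{Im}z|)$ elsewhere. Since $\vartheta<1$, the expansion

$$\Pi_\Delta(x,y)=f(y)\sum_je^{-\lambda_j\Delta}\phi_j(x)\phi_j(y)$$

converges locally uniformly on $\mathbb C^2$ to an element of $\mathcal E_N$. □

### 6.4 Proofs of Theorem 3.1 and Corollary 3.1

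We use a form of the three lines inequality. Let $k>1$, and let $g$ be entire with $|g|\le B$ on $|\operatorname{Im}z|\le k|y|$. The Poisson bound for $\log|g|$ in the strip between $\mathbb R$ and $\mathbb R+iky$, followed by Jensen's inequality, gives

$$|g(x+iy)|^p\le B^{p/k}\int|g(\xi)|^{p(1-1/k)}\omega(x-\xi)\,d\xi,\qquad p>0,\ y\neq0.\tag{12}$$

Here $\omega$ is a probability density that depends only on $k$ and $y$.

**Lemma 6.3.** *Under A 2(i), every function with a bounded kernel belongs to $\mathcal E_{\beta'}$. Under A 2, every $h\in\mathcal E_\rho$ with $1<\rho<\beta'$ has a bounded kernel. If $\rho=\beta'$, it has one for the errors $s\varepsilon_i$ when $s>0$ is small enough.*

*Proof.* Fourier inversion gives $f_\varepsilon\in\mathcal E_{\beta'}$. By Hölder's inequality and the first moment, $\int f_\varepsilon^{2/3}<\infty$. Taking $(p,k)=(1,3)$ in (12), we obtain

$$\int|f_\varepsilon(x+iy)|\,dx\le Ce^{C|y|^{\beta'}}.$$

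The first assertion follows by integrating a bounded kernel against complex translates of the error density.

For the converse, choose $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one. For an integer vector $j$, let $h_j$ be obtained from $h$ by the Fourier multiplier $\prod_l\chi(u_l-j_l)$. Then $h=\sum_jh_j$ as tempered distributions. Shifting the contour in the convolution that defines $h_j$ gives, for every real vector $y$,

$$\|h_j\|_\infty\le C\exp(-j\cdot y+C|y|+C|y|^\rho).$$

Optimizing in $y$ yields $\|h_j\|_\infty\le Ce^{-c|j|^{\rho'}}$.

Let $\tilde\chi\in C_c^\infty(-2,2)$ equal one on $[-1,1]$, and let $0<s\le1$. Define $K_j$ by applying to $h_j$ the multiplier $\prod_l\tilde\chi(u_l-j_l)/f_\varepsilon^*(-su_l)$. Then $K_j$ is a kernel for $h_j$ with errors $s\varepsilon_i$.

In one variable, the $L^1$ norm of an inverse Fourier transform is bounded by a constant times the Sobolev $H^1$ norm of the multiplier. The derivative of $f_\varepsilon^*$ is bounded, so A 2(ii) gives

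$$\|K_j\|_\infty\le C\exp(Cs^\beta|j|^\beta-c|j|^{\rho'}).$$

In both stated cases, $\sum_jK_j$ converges uniformly to a kernel for $h$. □

*Proof of Theorem 3.1.* The assertions on $\Pi_\Delta$ follow from Theorem 2.1 and Lemma 6.3. If $\Pi_\Delta\in\mathcal E_N$, apply (12) with $(p,k)=(2,2)$ to $\Pi_\Delta(\cdot,y)$, and integrate in $y$. Since $\int\Pi_\Delta(\xi,y)\,dy=1$ for real $\xi$,

$$\int|\Pi_\Delta(z,y)|^2dy\le Ce^{C|\operatorname{Im}z|^N}.$$

Thus $\int\Pi_\Delta(\cdot,y)^2dy\in\mathcal E_N$, and Lemma 6.3 applies to it too. □

*Proof of Corollary 3.1.* If $\beta>4/3$, then $\beta'<4$, which forces $N=2$. If $N\ge D+4$, then (5) shows that $b$ grows at least cubically. This proves part 1.

For part 2, it remains to consider an OU process, which we may center. Put $\tau_*=\gamma^2/(1+a^2)$. For a noise variance $\tau<\tau_*$, let $K_\tau(x,y)$ be the $\mathcal N(0,\gamma^2-(1+a^2)\tau)$ density evaluated at $y-ax$. This is the bounded kernel found in [5].

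Suppose that a bounded kernel $K$ exists for some $\sigma_\varepsilon^2\ge\tau_*$. Gaussian convolution is injective on bounded functions, so $K_\tau$ is the convolution of $K$ with $\mathcal N(0,(\sigma_\varepsilon^2-\tau)I)$. Hence $\|K_\tau\|_\infty\le\|K\|_\infty$, which fails as $\tau\uparrow\tau_*$. □

### 6.5 Proof of Theorem 4.1

The law of $(X_0,X_\Delta)$ determines $f$ and $P_\Delta$. It therefore determines $H=-\Delta^{-1}\log P_\Delta$, and hence the diffusion (compare [9]). Let $\Psi(u,v)=\mathbb Ee^{i(uX_0+vX_\Delta)}$, and define $\tilde\Psi$ similarly.

**Step 1: reduction to a polynomial.** We claim that

$$\tilde\Psi(u,v)=e^{q(u)+q(v)}\Psi(u,v)\tag{13}$$

for a polynomial $q$ with $q(0)=0$ and $q(-\bar u)=\overline{q(u)}$. In case (a) this is immediate on $\mathbb R^2$.

In case (b) we follow [6, 8]. The functions $\Psi$ and $\tilde\Psi$ are entire of finite order. The characteristic functions of the errors do not vanish near zero. Hence $\tilde\Psi(u,v)=h(u)h(v)\Psi(u,v)$ near the origin, where $h(u)=\tilde\Psi(u,0)/\Psi(u,0)$. This identity extends meromorphically to $\mathbb C^2$.

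A pole $u_0$ of $h$ would force $\Psi(u_0,\cdot)\equiv0$, that is, $P_\Delta e^{iu_0\cdot}=0$. This contradicts injectivity. By symmetry, $h$ has no zeros either. Hadamard's theorem now gives (13) on $\mathbb C^2$.

If $\deg q\le1$, then $q(u)=imu$ with $m$ real, so $\tilde X$ has the law of $X+m$. The assertion on the errors is immediate in case (a). In case (b) it follows because the real zeros of $\Psi(\cdot,0)$ are isolated.

**Step 2: a polynomial of degree at least two produces an entire kernel.** Suppose that $\deg q\ge2$. Choose a real $s$ with $q''(is)\ne0$, taking $s=0$ in case (a). The polynomial $u\mapsto\operatorname{Re}q(u+is)$ is even. It is nonconstant, because $q''(is)$ is real. After exchanging the two models if necessary, we therefore have $|e^{q(u+is)}|\le Ce^{-cu^2}$ for real $u$.

Define

$$\Gamma(z)=\frac1{2\pi}\int_{\mathbb R+is}e^{-iuz+q(u)}\,du,\qquad\ell_z=P_{\Delta/2}\,\Gamma(z-\cdot).$$

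The function $\Gamma$ is entire and real on $\mathbb R$, with $|\Gamma(x+iy)|\le Ce^{sx+Cy^2}$. Since $\mathbb Ee^{-2sX_0}<\infty$, the map $z\mapsto\ell_z\in L^2(f)$ is entire, with norm at most $Ce^{C|z|^2}$.

The function $e^{-sx}\Gamma(x)$ is nonzero and square integrable on $\mathbb R$, so $\Gamma$ is not a multiple of an exponential. By injectivity, $\ell_z$ and $\partial_z\ell_z$ are linearly independent for every $z$.

Put $\tilde\kappa_x=\tilde\Pi_{\Delta/2}(\cdot,x)$. Fourier inversion of (13) along $(\mathbb R+is)^2$ gives, for real $x,y$,

$$\langle\tilde\kappa_x,\tilde\kappa_y\rangle_{\tilde f}=\tilde f(x)\tilde\Pi_\Delta(x,y)=\mathbb E[\Gamma(x-X_0)\Gamma(y-X_\Delta)]=\langle\ell_x,\ell_y\rangle_f .$$

So $\ell_x\mapsto\tilde\kappa_x$ extends to a linear isometry $J$ on the closed span of $\{\ell_x:x\in\mathbb R\}$. By the identity theorem, this span contains every $\ell_z$. Thus $\tilde\kappa_z=J\ell_z$ satisfies the hypothesis of Proposition 6.1 with $\rho=2$. Moreover, $\tilde\kappa_z$ and $\partial_z\tilde\kappa_z$ are independent for every $z$.

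**Step 3: both diffusions are OU.** We use the notation of Subsection 6.2 for $\tilde X$, omitting tildes on its coefficients. By Proposition 6.1, $w$ is a polynomial. For $g\in C_c^\infty$, the meromorphic function

$$\frac{u_g'}\varsigma=\frac1wF_g'-\frac{f'}{fw}F_g$$

has the entire derivative $F_{Lg}$, so it is entire. At every $z$, the vectors $(F_g(z),F_g'(z))$ span $\mathbb C^2$, by the independence just proved and the density of $C_c^\infty$. Cramer's rule shows that $1/w$ and $f'/(fw)$ are entire.

Hence $w$ is constant and $f$ has no zeros. An integrable, zero-free density of order at most two is Gaussian. Therefore $\tilde X$ is OU.

By (13), $\Psi(\cdot,0)$ is now the exponential of a polynomial. Marcinkiewicz's theorem [14] states that a characteristic function of this form has an exponent of degree at most two. So $\deg q=2$, and $(X_0,X_\Delta)$ is Gaussian. It has a density, and its covariance is $\|P_{\Delta/2}(x-\mathbb EX_0)\|^2>0$. Its correlation thus lies in $(0,1)$, so it is the pair law of an OU process. Hence $X$ is OU. □

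### 6.6 Proof of Proposition 5.1

Let $f$ be the convolution of the probability densities

$$\frac{1-\cos x}{\pi x^2}\qquad\text{and}\qquad\frac\eta2(1+|x|)^{-1-\eta}.$$

Then $f\asymp(1+|x|)^{-1-\eta}$, and $f^*$ is supported in $[-1,1]$. The function $G(x)=2\int_{-\infty}^xf-1$ is a diffeomorphism of $\mathbb R$ onto $(-1,1)$.

Let $Z$ be the stationary Legendre diffusion, defined by $dZ_t=-2Z_t\,dt+\sqrt{2(1-Z_t^2)}\,dW_t$. Its invariant law is uniform, and its scale density is proportional to $(1-z^2)^{-1}$. So $X=G^{-1}(Z)$ satisfies A 1(i)–(ii), with

$$\sigma^2=\frac{1-G^2}{2f^2}\asymp(1+|x|)^{2+\eta}.$$

The classical expansion in Legendre polynomials $\mathrm L_k$ [11, Chapter 15] gives

$$\Pi_\Delta(x,y)=f(y)\sum_{k\ge0}(2k+1)e^{-k(k+1)\Delta}\,\mathrm L_k(G(x))\,\mathrm L_k(G(y)).$$

The function $\mathrm L_k\circ G$ is entire of exponential type at most $k$, and it is bounded by one on $\mathbb R$. The Phragmén–Lindelöf principle gives $|\mathrm L_k(G(z))|\le e^{k|\operatorname{Im}z|}$, and likewise $|f(z)|\le Ce^{|\operatorname{Im}z|}$. Summing the series shows that $\Pi_\Delta\in\mathcal E_2$. Lemma 6.3 gives the kernel. □
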